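\documentclass[10pt]{article}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\PP}{\mathbb{P}}

\title{When Can Temporal Structure Replace Faithfulness?\\
Thresholds for Finite Sample Causal Discovery in Random DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery from finite samples goes wrong when effects along different paths cancel or nearly cancel, and the usual guarantees exclude this by a faithfulness assumption. If the complete causal order is known, cancellations are harmless. We ask how much \emph{tiered background knowledge} is enough to make them harmless. We consider linear Gaussian models on an Erd\H{o}s--R\'enyi DAG with $p$ nodes and edge probability $q$, whose coefficients are chosen by an adversary after the graph has been drawn. There are three regimes. If $\log p/p\ll q\le c_0/\log p$, no tiers are needed: the parents of all but a vanishing fraction of the nodes can be recovered in polynomial time from polynomially many observations, for all coefficients that are not too weak. The upper limit on $q$ is optimal up to a factor of order $(\log\log p)^2$. For fixed $q<1/2$, the same guarantee holds for tiers of width up to a constant times $\log p$, and it fails beyond a larger constant, for every method and with infinite data. If the graphs within the tiers are arbitrary, the critical width is $(1+o(1))\log p/\log(1/(1-q))$. For fixed $q>1/2$, even tiers of bounded width can be too coarse, and for $q\ge 2/3$ only the complete order suffices.
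\end{abstract}

\section{Introduction}

Algorithms for causal discovery infer a \emph{directed acyclic graph} (DAG) from the dependencies in a dataset \cite{spirtes2000}. They usually rely on \emph{faithfulness}, which rules out that the contributions of different paths cancel. Exact cancellations form a null set of parameters, but a finite sample cannot tell them from approximate ones, so faithfulness alone gives no uniform guarantee \cite{robins2003}. Guarantees for the PC algorithm therefore assume \emph{strong} faithfulness, a lower bound on the partial correlations that the graph does not force to be zero \cite{kalisch2007}. This assumption fails on a large part of the parameter space, even in small graphs \cite{uhler2013}.

Temporal structure is a natural remedy. In a cohort study the variables fall into ordered tiers, and later variables cannot cause earlier ones. Bang, Witte, Foraita and Didelez \cite{bang2024} studied the tiered PC (tPC) algorithm, which exploits this. They proved that it is sound and complete under faithfulness, and found by simulation on random DAGs that finer tiers make it more robust to statistical errors. At the extreme where every variable has its own tier, the DAG is obtained by regressing each variable on its predecessors, and no faithfulness is required. This raises the question of how fine the tiers must be before cancellations can no longer mislead a suitable algorithm.

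We study this question for the random graphs of their simulation study, as the number of nodes $p$ grows. The usual argument for faithfulness fixes the graph and takes the parameters to be typical. Here the graph is typical, and we require correctness for \emph{all} parameters whose individual edges are not too weak. The answer depends on the edge probability $q$. Up to $q\approx 1/\log p$, that is, up to almost linear degree, neither tiers nor faithfulness are needed. For constant $q<1/2$, the critical width of a tier is of order $\log p$. Above $q=1/2$ it is bounded. The positive results come with polynomial time algorithms and finite sample bounds, and the negative results apply to every method.

Most earlier work weakens faithfulness by imposing another condition on the parameters. Examples are triangle faithfulness \cite{zhang2008}, uniqueness of the sparsest Markov representation \cite{raskutti2018}, absence of cancellations in the precision matrix \cite{loh2014}, and restrictions on the error variances \cite{peters2014,ghoshal2018}. Recent work reduces the number of tests that have to be correct \cite{mones2026}, or controls false positives under a very weak form of faithfulness while leaving some orientations ambiguous \cite{jahn2026}. That a time order can eliminate rival explanations of an unfaithful distribution is illustrated in \cite{hourican2026}. Properties of random DAGs have also been used before, for restricting conditioning sets under a faithfulness condition \cite{sondhi2019} and for sorting the nodes \cite{reisach2026}. To our knowledge, neither recovery of dense random DAGs for worst-case coefficients nor a threshold for the necessary temporal information has been established. The sources of the ideas behind our algorithms are given where these are introduced.

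Section \ref{sec:basic} introduces the model, and Section \ref{sec:main} states the main results. In Section \ref{sec:alg} we present two algorithms and their guarantees. Section \ref{sec:neg} describes two ways in which coefficients can conceal the order within a tier, and Section \ref{sec:disc} discusses limitations and open questions. All proofs are in Appendix \ref{app:proofs}.

\section{Basic Concepts}\label{sec:basic}

\subsection{Graphs}

Let $\D$ be a DAG on a set $\V$ of $p$ nodes. We write $\pa(v)$ and $\ch(v)$ for the parents and children of $v$, and put
\[
C_v=\{v\}\cup\ch(v).
\]
A set $A\subseteq\V$ is \emph{ancestral} if it contains the parents of each of its nodes. A \emph{sink} of $A$ is a node of $A$ with no child in $A$. Logarithms are natural, and \emph{with high probability} means with probability tending to one as $p\to\infty$.

\subsection{Linear Gaussian models}

We observe $n$ independent copies of a random vector $X$ that satisfies
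\[
X_v=\sum_{u\in\pa(v)}b_{uv}X_u+\sigma_v\varepsilon_v,\qquad v\in\V,
\]
where the $\varepsilon_v$ are independent standard normal, $\sigma_v>0$, and $b_{uv}\neq0$ on every edge. In matrix form, $L^\top X=\varepsilon$ with $L_{vv}=1/\sigma_v$ and $L_{uv}=-b_{uv}/\sigma_v$. Row $u$ of $L$ has support exactly $C_u$. Conversely, every matrix with these supports defines such a model, since the sign of a column can be absorbed into $\varepsilon_v$. We call $L$ the \emph{parameter}.

The precision matrix of $X$ is $LL^\top$. More generally, if $A$ is ancestral, then the precision matrix $K^A$ of $X_A$ has entries
\begin{equation}\label{eq:K}
K^A_{uv}=\sum_{c\in C_u\cap C_v\cap A}L_{uc}L_{vc}.
\end{equation}

No method can detect arbitrarily weak edges, even if the order is known. We measure their size as follows.

\begin{definition}[Strength]
The parameter $L$ has strength at least $\lambda\in(0,1]$ if $L_{uc}^2\ge\lambda\sum_{c'}L_{uc'}^2$ for all $u\in\V$ and $c\in C_u$.
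\end{definition}

Strength does not depend on the units of the variables. It constrains only the magnitudes of single coefficients, so it permits exact cancellations and exponentially large variances.

\begin{example}
In the simulations of \cite{bang2024}, $|b_{uv}|\in[0.1,1]$ and $\sigma_v\in[0.5,1.25]$. Every parameter in this range has strength at least $1/(625\max_v|C_v|)\ge1/(625p)$.
\end{example}

\subsection{Tiered background knowledge}

A \emph{tiered ordering} $\tau:\V\to\{1,\ldots,T\}$ forbids every edge $u\to v$ with $\tau(u)>\tau(v)$ \cite{bang2023,bang2024}. Unless stated otherwise, all tiers have the same \emph{width} $w=p/T$. Thus $w=p$ means no background knowledge, and $w=1$ means that the complete order is known.

\begin{example}
Let $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_2-X_1+\varepsilon_3$. Then $X_1$ and $X_3$ are independent, and the oracle tPC algorithm deletes the edge $1\to3$ whatever the tiers are. If the complete order is known, regressing $X_3$ on $X_1$ and $X_2$ finds this edge. If we only know that $\tau(1)<\tau(2)=\tau(3)$, the error is unavoidable, because the DAG $1\to2\leftarrow3$ generates the same distribution.
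\end{example}

\begin{definition}[Random tiered DAG]
Draw a causal order of $\V$ uniformly among the orders that agree with $\tau$. Then include each edge from an earlier to a later node independently with probability $q$.
\end{definition}

The tiers are known, but the order within them is not. The earliest nodes have few parents, and their edges need not be identifiable even under faithfulness. We therefore call an estimated directed graph \emph{correct} if it gives the true parent set of every node in the second half of the causal order. The choice of one half is for convenience. Our algorithms recover the parents of all but the first $o(p)$ nodes.

\begin{definition}[Learnability]
Consider a sequence of random DAGs with $p\to\infty$.
\begin{itemize}
\item[(i)] The DAG is \emph{uniformly learnable} if there is a polynomial time algorithm, given $\tau$, $q$ and $\lambda$, for which $\D$ has the following property with high probability. For every $\lambda$ and every parameter of strength at least $\lambda$, the output is correct with probability at least $1-1/p$ once $n$ exceeds a fixed polynomial in $p$ and $1/\lambda$.
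\item[(ii)] The DAG is \emph{non-identifiable} if, for every sequence of maps from covariance matrices to directed graphs, $\D$ has with high probability a parameter of strength at least $1/(p\log^6p)$ whose covariance matrix is mapped to an incorrect graph.
\end{itemize}
\end{definition}

The two cases exclude each other. An algorithm as in (i) yields a correct map, by keeping the edges that it outputs with probability greater than $1/2$.

\section{How many tiers are needed}\label{sec:main}

The relevant scale for the width of a tier is
\[
w^*=\frac{\log p}{\log(1/(1-q))}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for the random tiered DAG and every fixed $\delta\in(0,1/4)$.
\begin{itemize}
\item[(a)] Let $qp/\log p\to\infty$ and $q\le c_0/\log p$. Then the DAG is uniformly learnable for every $w$, including $w=p$.
\item[(b)] Let $200(\log\log p)^2/\log p\le q\le1/2-\delta$. Then the DAG is uniformly learnable if $w\le(1-\delta)w^*$, and non-identifiable if $w\ge32q^{-2}\log p$.
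\item[(c)] Fix $q\in(1/2,1)$ and an integer $r\ge2$ with $(q/(1-q))^{r-1}\ge r$. Then the DAG is non-identifiable if $w\ge r$. For $q\ge2/3$ this covers every $w\ge2$.
\end{itemize}
A sample size of $p+O(\lambda^{-2}\log p)$ suffices in (a), and $p+O(\lambda^{-4}\log p)$ suffices in (b).
\end{theorem}

For fixed $q<1/2$, the number of tiers that can replace faithfulness is thus of order $p/\log p$. In particular, no fixed number of tiers is enough.

The negative statements are not caused by Markov equivalence. In all three regimes, an edge into the second half of the order fails to be part of a v-structure with probability at most $(1-q(1-q))^{p/2-2}=o(p^{-2})$. Under faithfulness, all these edges would therefore be identified without any tiers. The thresholds measure protection against cancellations, which is distinct from the gain in informativeness studied in \cite{bang2023}.

Variables in the same tier may be far more densely connected than variables in different tiers. If nothing is assumed within the tiers, the threshold is sharp.

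\begin{theorem}\label{thm:sharp}
Fix $\delta\in(0,1/4)$ and $0<q\le1/2-\delta$, and let each cross-tier edge be present independently with probability $q$.
\begin{itemize}
\item[(a)] If $w\le(1-\delta)w^*$, the DAG is uniformly learnable, even when the DAGs within the tiers are chosen by an adversary who has seen the cross-tier edges.
\item[(b)] If $w\ge(1+\delta)w^*$ and each tier is a complete DAG in uniformly random order, the DAG is non-identifiable.
\end{itemize}
\end{theorem}

Both theorems are deduced in Appendix \ref{app:main} from the propositions of the next two sections.

\section{The algorithms}\label{sec:alg}

Both algorithms use only estimated precision matrices. For $A\subseteq\V$, let $\mathbb{X}_A$ be the $n\times|A|$ data matrix, and put
$\widehat K^A=(n-|A|+1)(\mathbb{X}_A^\top\mathbb{X}_A)^{-1}$.

\subsection{Recovery without tiers}

The sum in \eqref{eq:K} is zero if it has no terms, and it is nonzero if it has exactly one. We make no assumption about the remaining entries.

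\begin{definition}[Admissible graph]
An undirected graph $\M$ on an ancestral set $A$ is admissible if distinct nodes $u,v$ are adjacent whenever $|C_u\cap C_v\cap A|=1$, and non-adjacent whenever $C_u\cap C_v\cap A=\emptyset$.
\end{definition}

We write $\adj(v)$ for the neighbours of $v$ in $\M$. The neighbours of a sink are exactly its parents, so it suffices to find the sinks, remove them and repeat. Recursions of this kind are well known. They select the next node by its conditional variance \cite{ghoshal2018}, by minimum degree \cite{solus2021}, or by the changes that its removal causes \cite{squires2020}.

The difficulty here is that, once $qp\gg\sqrt p$, almost all pairs of nodes have several common children. Almost all of $\M$ is then arbitrary, and early nodes can have the same degree as a sink. However, they cannot hide their adjacencies to the last few nodes in the order, because these have few children. We do not know which nodes are last, but a linear program assigns weights that approximate this set well enough. The program uses counts of common neighbours, which also play a role in dictionary learning \cite{arora2014}.

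Let $\kappa$ be a large absolute constant, and put $h=\lceil\kappa\log p/q\rceil$ and $k=qh$.

\subsubsection*{The weighted peeling algorithm}

\begin{itemize}
\item[(I)] Set $A=\V$.
\item[(II)] Form the graph $\M$ on $A$ in which distinct $u,v$ are adjacent if $|\widehat K^A_{uv}|>\frac\lambda2(\widehat K^A_{uu}\widehat K^A_{vv})^{1/2}$.
\item[(III)] Let $Y=\{v\in A:|\adj(v)|\le5kq|A|\}$. For weights $\varphi:Y\to[0,1]$, write $\varphi(S)=\sum_{y\in S\cap Y}\varphi(y)$. Maximise $\varphi(Y)$ subject to
\[
\varphi(\adj(u)\cap\adj(v))\le10^{-6}k^2\qquad\text{for all distinct }u,v\in A.
\]
\item[(IV)] Select every $v\in A$ with $\varphi(\adj(v))\le k^2/4$ and $|\adj(v)|\le1.25q|A|$, and report $\adj(v)$ as its parent set. Remove the selected nodes from $A$. Stop if none was selected or $|A|<1000h$, and otherwise return to (II).
\end{itemize}

\begin{proposition}\label{prop:peel}
There are absolute constants $\kappa$ and $c_0>0$ such that, if $q\le c_0/\log p$ and $p\ge1000h$, the random DAG has the following properties with high probability.
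\begin{itemize}
\item[(i)] For every ancestral set $A$ with $|A|\ge1000h$ and every admissible $\M$, phases (III) and (IV) select exactly the sinks of $A$.
\item[(ii)] For every parameter of strength at least $\lambda$ and every $n\ge p+4000\lambda^{-2}\log p$, with probability at least $1-1/p$, the algorithm reports the true parents of all nodes after position $1001h$ in the causal order.
\end{itemize}
\end{proposition}

We prove Proposition \ref{prop:peel} in Appendix \ref{app:peel}. Part (i) is purely graphical. It shows that the algorithm tolerates arbitrary errors in all tests on pairs with $|C_u\cap C_v\cap A|\ge2$.

\subsection{Recovery with narrow tiers}

The second algorithm treats one tier at a time and does not require a random graph or tiers of equal width. Let $B$ be a tier, let $P\ne\emptyset$ be the union of the earlier tiers, and put $A=P\cup B$. For $S\subseteq B$, let $\nu(S)$ be the number of nodes $u\in P$ with $\ch(u)\cap B=S$.

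\begin{definition}[Plurality condition]
The tier $B$ satisfies the plurality condition if $\nu(\{v\})\ge1$ and $\nu(\{v\})>\nu(S)$ for all $v\in B$ and all $S\subseteq B$ with $|S|\ge2$.
\end{definition}

An earlier node with a single child in $B$ acts as an instrument for that child, and the condition is a multivariate form of the plurality rule for instruments \cite{guo2018}. Unspecified instruments are used for learning DAGs in \cite{li2023}. Sparsity also identifies matrix factors in \cite{spielman2012,anandkumar2013}, there for random or generic values of the entries.

\subsubsection*{The plurality algorithm}

\begin{itemize}
\item[(I)] Extend $\widehat K^P$ by zeros to $A\times A$, and put $\widehat\Gamma_{uv}=(\widehat K^A_{uv}-\widehat K^P_{uv})/(\widehat K^A_{uu}\widehat K^A_{vv})^{1/2}$.
\item[(II)] Keep the nodes $u\in P$ with $\widehat\Gamma_{uu}>\lambda/2$. Call two of them, possibly equal, \emph{parallel} if $\widehat\Gamma_{uu}\widehat\Gamma_{vv}-\widehat\Gamma_{uv}^2<\lambda^2/2$.
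\item[(III)] Repeat $|B|$ times: choose a remaining node $u$ that is parallel to the largest number of remaining nodes, record the set $\{v\in A:|\widehat\Gamma_{uv}|>\lambda/2\}$, and discard all nodes parallel to $u$.
\item[(IV)] While some recorded set contains exactly one node $c\in B$ whose parents have not been reported, report the other members of this set as the parents of $c$.
\end{itemize}

\begin{proposition}\label{prop:plural}
There is an absolute constant $C_0$ with the following property. Let $\D$ be any DAG that agrees with $\tau$, and let the tier $B$ satisfy the plurality condition. For every parameter of strength at least $\lambda$ and every $n\ge p+C_0\lambda^{-4}\log p$, the plurality algorithm reports the true parents of all nodes in $B$ with probability at least $1-p^{-2}$.
\end{proposition}

\begin{example}
Suppose that the second wave of a cohort study consists of \textsf{sleep} and \textsf{BMI}. Two baseline variables are parents of \textsf{sleep} only, two are parents of \textsf{BMI} only, and one is a parent of both. We need not know which is which. The plurality condition holds, so the algorithm recovers all edges into the second wave, including the direction of an edge between \textsf{sleep} and \textsf{BMI}. This remains true if the direct and indirect effects of the shared parent cancel exactly.
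\end{example}

\begin{proposition}\label{prop:randomplural}
Fix $\delta\in(0,1/4)$, and let $\log^{-2}p\le q\le1/2-\delta$ and $w\le(1-\delta)w^*$. If the cross-tier edges are present independently with probability $q$, then with high probability every tier with $|P|\ge p^{1-\delta/2}$ satisfies the plurality condition.
\end{proposition}

Propositions \ref{prop:plural} and \ref{prop:randomplural} are proved in Appendices \ref{app:plural} and \ref{app:randomplural}.

\section{Non-identifiability}\label{sec:neg}

Every Gaussian distribution factorises in every order, but the DAGs of the wrong orders are usually too dense to be plausible. For a negative result we must construct DAGs that share a distribution and are all typical.

A \emph{block} is a set $B$ of nodes that lie in one tier and are consecutive in the causal order. Its \emph{structure} consists of the order within $B$ and the parent sets of the nodes in $B$. A matrix $F\in\mathbb{R}^{\V\times B}$ \emph{fits} the structure if, for each $u$, row $u$ has support $C_u\cap B$.

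\begin{definition}[Confusable structures]
Two structures on the same block, with the same set of earlier nodes, are $\rho$-confusable if they differ in some parent set and are fitted by matrices $F$ and $F'$ with $FF^\top=F'F'^\top$ whose nonzero entries have absolute values in $[1/\rho,\rho]$.
\end{definition}

The matrix $LL^\top$ is a sum over the columns of $L$. Replacing the columns $F$ by $F'$ therefore changes the DAG but not the distribution. Our first construction makes two nodes exchangeable.

\begin{proposition}\label{prop:swap}
Let $B$ be a block of $r\ge25$ nodes with first node $s$, last node $t$ and an edge $s\to t$. Put $W=C_s\cap B$, and suppose that $|C_u\cap W|\neq1$ for all $u\notin\{s,t\}$. Then the structure of $B$ is $\sqrt r$-confusable with the structure obtained by exchanging the names $s$ and $t$ in it.
\end{proposition}

Apart from the two exceptional nodes, the condition says that $W$ is a stopping set in the sense of coding theory \cite{di2002}. In a random DAG this requires $|W|$ to be about $w^*$ or larger, which explains the logarithmic width. The second construction reverses a whole block, and works for blocks of bounded size.

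\begin{proposition}\label{prop:reverse}
For every $r\ge2$ there is a $\rho$ with the following property. Consider two structures on a block $B$ of $r$ nodes that are complete within $B$ and have opposite orders. Suppose that, for each earlier node $u$, its two sets $S_u,S_u'$ of children in $B$ are both empty or satisfy $|S_u|+|S_u'|>r$. Then the structures are $\rho$-confusable.
\end{proposition}

The proofs are in Appendices \ref{app:swap} and \ref{app:reverse}. The latter uses the same linear algebra as Tao's description of the possible supports of a function and its Fourier transform \cite{tao2005}. Two typical child sets have total size about $2qr$, which explains the threshold $q=1/2$.

\section{Discussion}\label{sec:disc}

We have determined, for random DAGs, when temporal structure can take the place of faithfulness. If the degrees are large but the density is below about $1/\log p$, the graph itself protects against cancellations. In denser graphs it does not, and narrow tiers restore the protection because earlier variables then serve as instruments. Above density $1/2$ this mechanism breaks down. The negative results hold although, with high probability, the relevant part of the CPDAG is fully directed. They give a formal counterpart to the observation in \cite{bang2024} that tiers can improve robustness separately from informativeness.

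The results have several limitations. We assume a linear Gaussian model without latent confounding, more observations than variables, and a known lower bound on the strength. The weighted peeling algorithm also uses $q$, and it relies on the homogeneous degrees of the Erd\H{o}s--R\'enyi model. Its constants are very large, so it establishes what is possible asymptotically and is not a practical proposal. The plurality condition, in contrast, can hold in small graphs. We have not evaluated either algorithm by simulation.

Some parts of the picture remain open. Theorem \ref{thm:main} does not cover mean degrees of order $\log p$ or less, the density $q=1/2$, or the window between (a) and (b). The two widths in (b) differ by a factor of order $1/q$, and we know the exact constant only in the setting of Theorem \ref{thm:sharp}. Finally, the negative results concern exact recovery of parent sets, and coarser tiers may suffice for recovering most edges.

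\begin{thebibliography}{99}\small

\bibitem{anandkumar2013} A. Anandkumar, D. Hsu, A. Javanmard and S. Kakade. Learning linear Bayesian networks with latent variables. \emph{ICML}, 2013.

\bibitem{arora2014} S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. \emph{COLT}, 2014.

\bibitem{bang2023} C. W. Bang and V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. \emph{UAI}, 2023.

\bibitem{bang2024} C. W. Bang, J. Witte, R. Foraita and V. Didelez. Improving finite sample performance of causal discovery by exploiting temporal structure. arXiv:2406.19503, 2024.

\bibitem{di2002} C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem{mones2026} M. Franquesa Mon\'es, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

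\bibitem{ghoshal2018} A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 2018.

\bibitem{guo2018} Z. Guo, H. Kang, T. T. Cai and D. S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem{hourican2026} C. Hourican and R. Quax. Operationalising weaker faithfulness: recovery, ambiguity and computational limits. arXiv:2610.31724, 2026.

\bibitem{jahn2026} E. Jahn, V. Chandrasekaran, F. Eberhardt and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

\bibitem{kalisch2007} M. Kalisch and P. B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.}, 8, 2007.

\bibitem{li2023} C. Li, X. Shen and W. Pan. Inference for a large directed acyclic graph with unspecified interventions. \emph{J. Mach. Learn. Res.}, 24, 2023.

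\bibitem{loh2014} P.-L. Loh and P. B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem{muirhead1982} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{peters2014} J. Peters and P. B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101, 2014.

\bibitem{raskutti2018} G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7, 2018.

\bibitem{reisach2026} A. G. Reisach, A. Chambaz, G. Blanchard and S. Weichwald. A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288, 2026.

\bibitem{robins2003} J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90, 2003.

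\bibitem{solus2021} L. Solus, Y. Wang and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. \emph{Biometrika}, 108, 2021.

\bibitem{sondhi2019} A. Sondhi and A. Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{spielman2012} D. A. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.

\bibitem{spirtes2000} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition, 2000.

\bibitem{squires2020} C. Squires, J. Amaniampong and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

\bibitem{tao2005} T. Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.}, 12, 2005.

\bibitem{uhler2013} C. Uhler, G. Raskutti, P. B\"uhlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.}, 41, 2013.

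\bibitem{zhang2008} J. Zhang and P. Spirtes. Detection of unfaithfulness and robust causal inference. \emph{Minds and Machines}, 18, 2008.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Notation and standard bounds}

Intervals of nodes are intervals of integers, and $e_v$ denotes a coordinate vector. We use the following Chernoff bounds for a sum $Z$ of independent indicators and $0<\epsilon\le1$:
\[
\PP(Z\ge(1+\epsilon)\mu)\le e^{-\epsilon^2\mu/3}\ \text{ if }\mathbb{E}Z\le\mu,
\qquad
\PP(Z\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2}\ \text{ if }\mathbb{E}Z\ge\mu.
\]

\begin{lemma}\label{lem:est}
Fix $A\subseteq\V$, $n>p$ and $0<\epsilon\le1$. With probability at least $1-2p^2e^{-(n-p)\epsilon^2/32}$,
\[
|\widehat K^A_{uv}-K^A_{uv}|\le\epsilon\,(K^A_{uu}K^A_{vv})^{1/2}\qquad\text{for all }u,v\in A.
\]
\end{lemma}

\begin{proof}
Put $m=n-|A|+1$. For fixed $x\ne0$, the ratio $x^\top K^Ax/x^\top\widehat K^Ax$ is distributed as $\chi^2_m/m$ \cite[Theorem 3.2.12]{muirhead1982}. By the usual $\chi^2$ tail bound, it is within $\epsilon/2$ of one except with probability $2e^{-m\epsilon^2/32}$, and then $|x^\top(\widehat K^A-K^A)x|\le\epsilon x^\top K^Ax$. Apply this to the vectors $x_\pm=e_u/(K^A_{uu})^{1/2}\pm e_v/(K^A_{vv})^{1/2}$, of which at most $p^2$ are nonzero and distinct up to sign. The claim follows by polarisation, since $x_+^\top K^Ax_++x_-^\top K^Ax_-=4$.
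\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:peel}}\label{app:peel}

Number the nodes $1,\ldots,p$ in the causal order. We take $\kappa$ sufficiently large and $c_0=10^{-11}/\kappa$. Then $\kappa\log p\le k\le2\kappa\log p$ and $qk\le2\cdot10^{-11}$. Also $1/q\le p$, because $h\le p$. Put
\[
g=\lceil1/(60q^2)\rceil,\qquad\text{so that}\qquad 10h\le g\quad\text{and}\quad 3.3qg\le0.1/q.
\]
Given $a\in[1000h,p]$, write $C_v^a=C_v\cap[1,a]$. Call a node $v\le a$ \emph{deep} if $v\le a-3g$, and \emph{shallow} otherwise. There may be no deep nodes. Define
\[
O=(a-10h,a],\qquad Z_\ell=(a-h-2\ell,\,a-h-\ell]\quad\text{for }\ell\in\{h,g\}.
\]

\begin{lemma}\label{lem:random}
With high probability, the following hold for all $a\in[1000h,p]$.
\begin{itemize}
\item[(R1)] For every node $v$ and interval $I\subseteq[1,p]$ with $|I|\ge h$, the node $v$ has at most $1.1q|I|$ parents and at most $1.1q|I|$ children in $I$. If $I$ lies after $v$, it has at least $0.9q|I|$ children in $I$.
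\item[(R2)] If $v-u\ge h$, then $u$ is an ancestor of $v$.
\item[(R3)] If $v$ is shallow, $c\in C_v^a$ and $c>0.9a$, then at least $0.7qa$ nodes $u\neq v$ satisfy $C_u^a\cap C_v^a=\{c\}$.
\item[(R4)] If $v$ is deep and $\ell\in\{h,g\}$, then for at least $q^2\ell^2/2$ nodes $u\in Z_\ell$ the set $C_u^a\cap C_v^a$ consists of a single node, and this node is at most $a-h$.
\item[(R5)] For distinct $u,v\le a$, at most $10^{-6}k^2$ nodes $y\in O$ are such that $C_y^a$ meets both $C_u^a$ and $C_v^a$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(p^3)$ statements in total. We show that each fails with probability $O(pe^{-c'k})$, where $c'>0$ is an absolute constant that does not depend on $\kappa$. This suffices if $\kappa$ is large. For (R1) it is the Chernoff bound. In (R3)--(R5) we condition on the edges out of one or two nodes. We may assume that these edges satisfy the bounds on children in (R1), and the edges out of the other nodes remain independent. In particular, such a node has at most $0.1/q$ children in any interval of length at most $3g$.

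(R2) Extend the random graph to all integers after $u$, and list $u$ and its descendants in order. With $\vartheta=1-q$, the gaps $G_1,G_2,\ldots$ in this list are independent, and $G_x$ is geometric with success probability $1-\vartheta^x$. For $m=\lfloor h/2\rfloor$,
\[
\mathbb{E}\,\vartheta^{-(G_1+\cdots+G_m)/2}
=\vartheta^{-m/2}\prod_{x=1}^m\frac{1-\vartheta^x}{1-\vartheta^{x-1/2}}
\le\frac{\vartheta^{-m/2}}{1-\vartheta^{1/2}}\le\frac2q\,\vartheta^{-h/4},
\]
because each numerator is at most the next denominator. By Markov's inequality, $G_1+\cdots+G_m\ge h$ has probability at most $2pe^{-k/4}$. Otherwise the list has at least $h/2$ members in $[u,u+h)$. The edges into $v$ are independent of this, so the probability that none of these members is a parent of $v$ is at most $e^{-k/2}$.

(R3) Condition on the edges out of $v$. Since $v$ is shallow, $|C_v^a|-1\le\min(0.1/q,1.1qa)$. Hence at least $0.89a$ nodes $u<c$ lie outside $C_v$. Each of them independently has an edge to $c$ and to no other node of $C_v^a$, with probability at least $0.9q$. The expected number of such nodes is at least $0.8qa\ge800k$, and the Chernoff bound applies.

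(R4) Condition on the edges out of $v$. Both $Z_\ell$ and $I=(a-h-\ell,a-h]$ lie in $(a-3g,a]$, which comes after $v$ and contains at most $0.1/q$ children of $v$. The interval $I$ contains at least $0.9q\ell$ children of $v$, and at least $0.9\ell$ nodes of $Z_\ell$ lie outside $C_v$. Each of the latter independently has exactly one edge into $C_v^a$, ending in $I$, with probability at least $0.9q\ell\cdot0.9q$. The expected number is at least $0.72q^2\ell^2\ge0.72k^2$, and the Chernoff bound applies.

(R5) Put $Q=C_u\cap O$ and $Q'=C_v\cap O$. Both sets have at most $12k$ elements. The expected number of common children of $u$ and $v$ in $O$ is at most $10hq^2\le10^{-9}k$. By the Chernoff bound we may therefore assume $|Q\cap Q'|\le10^{-8}k$. Condition on the edges out of $u$ and $v$. For $y\in O$ we have $C_y^a\subseteq O$. Hence a node $y\in O\setminus(Q\cup Q')$ is counted only if it has a child in $Q\cap Q'$, or two distinct children in $Q$ and $Q'$. These events are independent, and their expected number is at most
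\[
10h\,(10^{-8}kq+144k^2q^2)=(10^{-7}+1440qk)\,k^2\le2\cdot10^{-7}k^2.
\]
By the Chernoff bound we may assume that at most $4\cdot10^{-7}k^2$ of them occur. Adding the at most $24k$ nodes of $Q\cup Q'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:peel}]
Assume (R1)--(R5).

(i) Let $a$ be the last node of $A$. By (R2), $[1,a-h]\subseteq A\subseteq[1,a]$, and so $0.999a\le|A|\le a$. If $u$ and $v$ are adjacent in $\M$, then $C_u^a$ meets $C_v^a$. By (R1), this gives
\begin{equation}\label{eq:upper}
|\adj(v)|\le|C_v^a|\,(1+1.1qa)\qquad\text{for all }v\in A.
\end{equation}
If the node $c$ in (R3) belongs to $A$, then the nodes $u$ counted there belong to $A$ and are adjacent to $v$. Different nodes $c$ give disjoint sets of such $u$. Hence
\begin{equation}\label{eq:lower}
|\adj(v)|\ge0.7qa\,|C_v\cap A\cap(0.9a,a]|\qquad\text{for all shallow }v\in A.
\end{equation}
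Finally, by (R4), each deep node has at least $k^2/2$ neighbours in $Z_h$ and at least $q^2g^2/2\ge g/120$ neighbours in $Z_g$.

\emph{The set $Y$.} Split $Y$ into its shallow part $Y_1$ and its deep part $Y_2$. A node of $Z_h$ has at most $3.3k$ children in $[1,a]$, so by \eqref{eq:upper} its degree is at most $4kqa\le5kq|A|$. A shallow node outside $O$ has at least $8.1k$ children in $(a-10h,a-h]$, so by \eqref{eq:lower} its degree exceeds $5kq|A|$. Thus $Z_h\subseteq Y_1\subseteq O$.

\emph{The weights.} Let $\varphi$ be any optimal solution in phase (III). If $Y_2\neq\emptyset$, sum the constraints over the ordered pairs of distinct nodes in $Z_g$. Each deep node is a common neighbour of at least $\frac12(g/120)^2$ of these pairs, so that $\varphi(Y_2)\,g^2/28800\le g^2\cdot10^{-6}k^2$. In any case, $\varphi(Y_2)\le0.03k^2$. By (R5), the indicator function of $Y_1$ is feasible. Optimality gives $\varphi(Y_1)+\varphi(Y_2)\ge|Y_1|$, and hence
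\[
\sum_{y\in Y_1}(1-\varphi(y))\le0.03k^2.
\]

\emph{The selection.} A deep node $v$ has at least $k^2/2$ neighbours in $Y_1$. Therefore $\varphi(\adj(v))\ge0.47k^2$, and $v$ is not selected.

Let $v\in A$ be shallow and not a sink. Then $C_v\cap A\cap(0.9a,a]$ has at least two elements. If $v>0.9a$, take $v$ and one of its children in $A$. Otherwise take two children in $(a-2h,a-h]$, which exist by (R1). By \eqref{eq:lower}, the degree of $v$ is at least $1.4qa$, and $v$ is not selected.

If $v$ is a sink, then $C_v\cap A=\{v\}$, and admissibility gives $\adj(v)=\pa(v)$. By (R1), $|\adj(v)|\le1.1qa\le1.25q|A|$ and
\[
\varphi(\adj(v))\le|\pa(v)\cap O|+\varphi(Y_2)\le11k+0.03k^2\le k^2/4.
\]
So $v$ is selected.

(ii) Let $A_0=\V$, and obtain $A_{i+1}$ by removing the sinks of $A_i$. These sets are ancestral and depend only on $\D$, and at most $p$ of them are nonempty. Apply Lemma \ref{lem:est} to each with $\epsilon=\lambda/5$. The total failure probability is at most $2p^3p^{-5}\le1/p$.

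For $A=A_i$, the ratio $|K^A_{uv}|/(K^A_{uu}K^A_{vv})^{1/2}$ is zero if the sum in \eqref{eq:K} is empty. By the definition of strength, it is at least $\lambda$ if the sum has one term. The estimated ratio is at most $\epsilon/(1-\epsilon)\le\lambda/4$ in the first case, and at least $(\lambda-\epsilon)/(1+\epsilon)\ge2\lambda/3$ in the second. Thus phase (II) yields an admissible graph on each $A_i$. By (i), the algorithm passes through $A_0,A_1,\ldots$ and reports true parent sets until fewer than $1000h$ nodes remain. By (R2), the remaining ancestral set is contained in $[1,1001h]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plural}}\label{app:plural}

\begin{proof}
For $u\in A$, let $y_u=(L_{uc})_{c\in B}/(K^A_{uu})^{1/2}$. This vector has support $C_u\cap B$ and norm at most one, and each nonzero entry has square at least $\lambda$. By \eqref{eq:K}, the population version of $\widehat\Gamma_{uv}$ is $\Gamma_{uv}=\langle y_u,y_v\rangle$.

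Apply Lemma \ref{lem:est} to $A$ and $P$ with $\epsilon=\lambda^2/48$. For large $C_0$ the failure probability is at most $p^{-2}$. Since $K^P_{uu}\le K^A_{uu}$ and $|\Gamma_{uv}|\le1$, we obtain
\[
|\widehat\Gamma_{uv}-\Gamma_{uv}|\le\frac{3\epsilon}{1-\epsilon}\le\frac{\lambda^2}{12}.
\]
Each determinant in phase (II) is then within $5\lambda^2/12$ of its population value.

Phase (II) keeps exactly the nodes of $P$ that have a child in $B$. If two of them have the same single child in $B$, their population determinant is zero, and they are parallel. Suppose instead that their child sets in $B$ differ, say $c$ is a child of $u$ but not of $v$. Let $c'\in B$ be a child of $v$. By Lagrange's identity,
\[
\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2\ge(y_{uc}y_{vc'}-y_{uc'}y_{vc})^2=y_{uc}^2y_{vc'}^2\ge\lambda^2,
\]
so they are not parallel. Hence a node with child set $\{c\}$ is parallel to exactly the $\nu(\{c\})$ nodes with this child set, while a node with child set $S$ is parallel to at most $\nu(S)$ nodes.

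By the plurality condition, phase (III) chooses, for each $c\in B$, exactly one node $u$ whose only child in $B$ is $c$. For this node, $\Gamma_{uv}=y_{uc}y_{vc}$. This has absolute value at least $\lambda$ if $v\in\{c\}\cup\pa(c)$, and is zero otherwise. The recorded sets are therefore the sets $\{c\}\cup\pa(c)$, $c\in B$.

In phase (IV), suppose inductively that all reports so far are true and that every parent in $B$ of a processed node has been processed. Then the set of a processed node contains no unprocessed node of $B$, and the set of an unprocessed node $c$ contains $c$. So any set that can be used belongs to its unique unprocessed member, and the induction continues. The set of the earliest unprocessed node can always be used, so all of $B$ is processed.
\end{proof}

\subsection{Proof of Proposition \ref{prop:randomplural}}\label{app:randomplural}

\begin{proof}
Each $\nu(S)$ is binomial. For a singleton its mean is $\mu=|P|q(1-q)^{w-1}\ge qp^{\delta/2}$. For $|S|\ge2$ its mean is at most $\mu q/(1-q)\le(1-2\delta)\mu$. By the Chernoff bounds, each of the inequalities $\nu(\{v\})>(1-\delta)\mu$ and $\nu(S)<(1-\delta)\mu$ fails with probability at most $e^{-\delta^2\mu/6}$. Over all tiers there are at most $p2^w$ such inequalities. Since $w\le\log p/q\le\log^3p$ and $\mu\ge p^{\delta/2}/\log^2p$, the union bound tends to zero.
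\end{proof}

\subsection{Proof of Proposition \ref{prop:swap}}\label{app:swap}

\begin{proof}
We define the rows $F_u$ of a fitting matrix. Let $F_s$ be the indicator vector of $W$, and let $F_t=|W|^{1/2}e_t$. These rows have the same norm. Their difference $d=F_s-F_t$ has support $W$, and its nonzero entries have absolute values in $[0.4,\sqrt r]$.

For $u\notin\{s,t\}$, the set $C_u\cap W$ is not a singleton. We can therefore choose numbers $z_c\in\{\pm1,\pm2\}$, $c\in C_u\cap W$, with sum zero, using pairs $(1,-1)$ and at most one triple $(1,1,-2)$. Put $F_{uc}=z_c/d_c$ on $C_u\cap W$, and $F_{uc}=1$ on the rest of $C_u\cap B$. Then $\langle F_u,d\rangle=0$, that is, $\langle F_u,F_s\rangle=\langle F_u,F_t\rangle$. All nonzero entries have absolute values in $[1/\sqrt r,\sqrt r]$, since $\sqrt r\ge5$.

Thus $FF^\top$ is invariant under exchanging $s$ and $t$. Let $F'$ be $F$ with $s$ and $t$ exchanged among both the rows and the columns. It fits the exchanged structure and satisfies $F'F'^\top=FF^\top$. The parent sets differ, because the edge between $s$ and $t$ is reversed.
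\end{proof}

\subsection{Proof of Proposition \ref{prop:reverse}}\label{app:reverse}

\begin{proof}
There is an orthogonal $r\times r$ matrix $U$ with no vanishing minor. Indeed, each minor is an analytic function on the connected manifold $SO(r)$ and is nonzero at some signed permutation matrix, so the product of all minors is not identically zero. For this $U$, any $r$ of the $2r$ linear forms $x_1,\ldots,x_r,(xU)_1,\ldots,(xU)_r$ in the row vector $x$ are linearly independent.

Let $|S|+|S'|>r$. The equations $x_i=0$ for $i\notin S$ and $(xU)_j=0$ for $j\notin S'$ set at most $r-1$ of the forms to zero. None of the other forms vanishes identically on the solution space. Hence there is a vector $x^{S,S'}$ with support exactly $S$ such that $x^{S,S'}U$ has support exactly $S'$. Fix one for each of the finitely many pairs $(S,S')$, and choose $\rho$ to cover the nonzero entries of these vectors and their images.

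Identify $B$ with $\{1,\ldots,r\}$ in the order of the first structure. For $u\in B$, the supports required in the two structures are $S_u=[u,r]$ and $S_u'=[1,u]$, whose sizes add up to $r+1$. For nodes after the block, both supports are empty. Let $F_u=x^{S_u,S_u'}$, or $F_u=0$ if both sets are empty. Then $F$ fits the first structure, $F'=FU$ fits the second, and $F'F'^\top=FF^\top$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{app:main}

Theorem \ref{thm:main}(a) follows from Proposition \ref{prop:peel}, since $h=o(p)$. The algorithm solves at most $p$ linear programs of polynomial size. The positive part of Theorem \ref{thm:main}(b) and Theorem \ref{thm:sharp}(a) follow from Propositions \ref{prop:plural} and \ref{prop:randomplural} by a union bound over the tiers. Here we use that the plurality condition involves only cross-tier edges, and that the tier of each node in the second half has $|P|\ge p/2-w\ge p^{1-\delta/2}$ for large $p$.

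For the negative statements, let $r\le\min(w,\log^3p)$ and let $p$ be large. We can fix $N\ge p/(6r)$ disjoint intervals of $r$ positions, each inside one tier and in the second half of the order. This is clear if $T=1$. Otherwise at least $T/3$ tiers lie in the second half, and each holds at least $w/(2r)$ intervals. Condition on the sets of nodes that occupy these intervals, and on the positions and parent sets of all other nodes. In both random models, the structures of the $N$ blocks are then independent.

\begin{lemma}\label{lem:couple}
Suppose that for each block there is a random pair $(\xi^0,\xi^1)$ of structures, each distributed as the structure of that block. Suppose that they are always equal or $\rho$-confusable, and that they are confusable with probability at least $\gamma$. Then, for any map $f$ from covariance matrices to directed graphs, the probability that $f$ is correct at all parameters of $\D$ with strength at least $1/(\rho^4p)$ is at most $(1-\gamma/2)^N$.
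\end{lemma}

\begin{proof}
Draw the pairs independently, and use independent fair coins to choose one structure from each pair. This yields the original distribution of the order and the DAG. For each confusable pair, fix matrices $F,F'$ as in the definition, and use the one that fits the chosen structure as the corresponding columns of $L$. Set all other nonzero entries of $L$ to one. This parameter has strength at least $1/(\rho^4p)$.

Given the pairs, the matrix $LL^\top$ does not depend on the coins, and so neither does the output of $f$. For each confusable pair, this output has the right parent sets for at most one value of the coin. If $N'$ pairs are confusable, $f$ is therefore correct at $L$ with conditional probability at most $2^{-N'}$. Finally, $\mathbb{E}\,2^{-N'}\le(1-\gamma/2)^N$.
\end{proof}

It remains to find, in each case, pairs with $\rho^4\le\log^6p$ and $\gamma p/r\to\infty$.

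\paragraph{Theorem \ref{thm:main}(b).}
Take $r=\lceil32q^{-2}\log p\rceil$, so that $25\le r\le\min(w,\log^3p)$. Draw $\xi^0$ from the distribution of the block. If it satisfies the hypothesis of Proposition \ref{prop:swap}, let $\xi^1$ be the exchanged structure, and otherwise let $\xi^1=\xi^0$. The hypothesis depends only on the pattern of edges between positions, so this operation is an involution that preserves probabilities. Hence $\xi^1$ has the required distribution, and $\rho^4=r^2\le\log^6p$.

To bound $\gamma$, let $J$ consist of the last $j=\lceil16q^{-1}\log r\rceil<r$ nodes of the block. With probability $q^{2j-1}$, the node $s$ has edges to all of $J$, and all of $J\setminus\{t\}$ have edges to $t$. Condition on this event. We check that $|C_u\cap W|\ne1$ for $u\notin\{s,t\}$.
\begin{itemize}
\item If $u$ comes after the block, then $C_u\cap W=\emptyset$. If $u\in J\setminus\{t\}$, then $\{u,t\}\subseteq C_u\cap W$.
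\item A node $u\in B\setminus(J\cup\{s\})$ has fewer than two children in $J\subseteq W$ with probability at most $e^{-qj/8}\le r^{-2}$.
\item We have $|W|\ge qr/2$ except with probability $e^{-qr/8}\le p^{-4}$. Given such a $W$, a node before the block has fewer than two children in $W$ with probability at most $e^{-q^2r/16}\le p^{-2}$.
\end{itemize}
The total conditional failure probability is at most $r^{-1}+p^{-4}+p^{-1}\le1/2$. Since $\log r\le3\log\log p$ and $\log(1/q)\le\log\log p$,
\[
2j\log(1/q)\le100\,q^{-1}(\log\log p)^2\le\tfrac12\log p.
\]
We may thus take $\gamma=p^{-1/2}/2$, and $\gamma p/r\to\infty$.

\paragraph{Theorem \ref{thm:sharp}(b).}
Take $r=\lceil(1+\delta)w^*\rceil$ and the same pairs. Now $W=B$. Every node of $B\setminus\{t\}$, and every earlier node of the same tier, has $|C_u\cap W|\ge2$. The probability that some node of an earlier tier has exactly one child in $B$ is at most $prq(1-q)^{r-1}\le rp^{-\delta}$, which tends to zero. So we may take $\gamma=1/2$.

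\paragraph{Theorem \ref{thm:main}(c).}
Let $\pi_j=\binom rjq^j(1-q)^{r-j}$. We claim that $\pi_j\le\pi_{r+1-j}$ for $1\le j<(r+1)/2$. With $x=r+1-2j\in(0,r-1]$, the claim is equivalent to
\[
\log\frac{r+1+x}{r+1-x}\le x\log\frac q{1-q}.
\]
The left side is convex on $[0,r-1]$. The inequality holds at $x=0$, and at $x=r-1$ it is the assumption on $r$. This proves the claim.

Define a distribution on pairs of sizes as follows. For $1\le j<(r+1)/2$, put mass $\pi_j$ on each of $(j,r+1-j)$ and $(r+1-j,j)$, and mass $\pi_{r+1-j}-\pi_j$ on $(r+1-j,r+1-j)$. Put mass $\pi_j$ on $(j,j)$ for $j=0$ and, if $r$ is odd, for $j=(r+1)/2$. Given the sizes, draw subsets $S,S'$ of the block uniformly. Each of the two sets contains the nodes of the block independently with probability $q$, and either both are empty or $|S|+|S'|>r$.

Draw the order and the edges inside the block. If the block is not complete, draw the remaining edges of $\xi^0$ and put $\xi^1=\xi^0$. If it is complete, give $\xi^1$ the complete DAG in the reverse order. For each earlier node, use an independent copy of $(S,S')$ as its child sets in $\xi^0$ and $\xi^1$. Both structures have the required distribution. By Proposition \ref{prop:reverse}, they are $\rho$-confusable with probability $\gamma=q^{r(r-1)/2}$. Since $r$, $\rho$ and $\gamma$ are constants, this completes the proof. \qed

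\end{document}
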